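# Effective Throughput Collapse of Queue-Weighted Scheduling with Large Arrays and Long, Sparse Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting users by queue length is the standard rule for multi-user MIMO scheduling, and it serves as the safe fallback in a recent hybrid reinforcement learning scheduler for hard latency constraints. We prove that this rule can fail completely at light load. Consider Rayleigh fading, a large array, and bursts so sparse that a user rarely receives two packets within one deadline. At every fixed load, the fraction of traffic delivered in time tends to zero once packets are long enough. This holds for greedy zero-forcing and for dirty paper coding (DPC). Under DPC it extends to every unbounded, nondecreasing, subexponential function of the queue length. When backlogged users are few relative to the antennas, we find the exact limiting effective throughput under DPC for continuously distributed packet sizes. For sizes uniform on $[F,2F]$ and deadlines above $2F$, the collapse occurs at load $(2/e+o(1))(\ln F)/\hat F$, where $\hat F$ is the size-biased mean. In the same regime, weights based on original packet sizes deliver almost all traffic up to the largest load at which any scheduler can.

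## I. Introduction

### A. Background

An extended reality (XR) frame needs several time slots, and it is useful only if all of it meets its deadline. Zhang, Liu and Wang [1] measure this by the hard-latency constrained effective throughput (HLC-ET). Their scheduler, HRL-RSHLC, selects priority weights and then maximizes the weighted sum-rate (WSR). It mixes learned policies with a domain-knowledge (DK) policy whose weights are the queue lengths. They regard the DK policy as reliable at light to moderate load, and use it as protection against failure of the learned policies.

We ask how much load this policy can carry, and how much better a different rule can be. The difficulty is the end of a packet. As a packet is served, its weight falls. When many users share the transmit power, the weight falls below the price of power, and service stops just before the packet is complete.

### B. Related Works

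*1) Queue-based methods:* Queue-weighted scheduling, or MaxWeight, is throughput optimal for a fixed set of users [2]. So are many rules that use an unbounded function of the queue length [3]. MaxWeight can lose stability when flows arrive and depart [4], [5], and in networks with routing [6]. Its neglect of short queues is known as the last packet problem [7], and it causes poor buffer performance in many-channel systems [8]. The idea that small remainders starve comes from these works, of which [4], [5] and [7] are the closest. They study stability and delay, and they do not determine how much traffic meets a deadline.

*2) Deadline-aware methods:* Besides [1], a completion-aware Lyapunov scheduler for XR is designed in [9]. Simulations in [10] show Lyapunov schedulers losing almost all fragmented datagrams under overload. To our knowledge, neither a total collapse at light load nor its threshold has been proved before.

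### C. Contributions

- **Collapse at every load:** Theorem 1 bounds the HLC-ET of a finite system with long packets. The bound vanishes for large arrays and sparse bursts. Under DPC it also covers adaptive mixtures of queue-based rules.
- **An exact limit and a sharp threshold:** For DPC with few backlogged users per antenna, Theorem 2 reduces the DK policy to one scalar equation. Corollary 1 locates the threshold for long packets.
- **An optimal replacement:** In the same regime, Theorem 3 finds the largest load at which almost all traffic can be delivered, and simple weights attain it. For equal packet sizes, Theorem 4 gives explicit counterparts for greedy zero-forcing.

Section II gives the model, and Section III gives two properties of WSR maximization. Section IV states the results, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. System Model

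### A. Downlink MU-MIMO Transmission

A base station with $N$ antennas and power $P$ serves $K$ single-antenna users with unit noise power. Put $G=NP$. In each slot the channels $h_i$ are independent $\mathcal{CN}(0,I_N)$ vectors, known to the base station. They are independent of the traffic and may be correlated over time.

Let $g_i=\|h_i\|^2$, and let $H_S$ have columns $h_i$, $i\in S$. For $i\in S$, let $\gamma_i(S)$ be the squared distance from $h_i$ to the span of the other channels in $S$. Rates and packet sizes are in nats, divided by the number of channel uses per slot. Given weights $w_i\ge0$, we consider two schemes.

*1) DPC:* The rate vector is any maximizer of $\sum_iw_ir_i$ over the capacity region. By [11], [12], this region consists of the $r\ge0$ for which some $x\ge0$ with $\sum_ix_i\le P$ satisfies
$$\sum_{i\in S}r_i\le\ln\det\Big(I+\sum_{i\in S}x_ih_ih_i^*\Big)\quad\text{for all }S.\tag{1}$$

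*2) Greedy zero-forcing (ZF):* A scheduled set $S$ gets the rates $r_i(S)=\ln(1+P\gamma_i(S)/|S|)$. Put $W(S)=\sum_{i\in S}w_ir_i(S)$. Starting from the empty set, each round adds the user that maximizes $W$, until no strict increase is possible [13]. This is the equal-power scheme of [1] with zero regularization.

Under both schemes there are powers $x_i\ge0$ such that
$$r_i\le\ln(1+x_ig_i),\qquad \sum_ix_i\le P.\tag{2}$$

### B. Traffic and Queue Dynamic Model

At the start of each slot, each user independently receives a packet with probability $p$. Sizes are independent copies of a variable $X\in[F,2F]$. A packet may be served in its arrival slot and the next $D-1$ slots, and is then dropped. Queues start empty and are served in arrival order.

Let $q_i$ be the backlog of user $i$ just after arrivals. A queue is *emptied* in a slot if $0<q_i\le r_i$. Let $\mathcal U_t$ be the set of users with an arrival in slots $t-D+1,\dots,t$. It contains all backlogged users and is independent of the channels.

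### C. Hard-Latency Constrained Effective Throughput

The HLC-ET $J$ is the upper limit of the expected time average of the original sizes of completed packets. The arrival rate, the load and the delivered fraction are
$$\lambda=Kp,\qquad \rho=\frac{\lambda\,\mathbb EX}{G},\qquad \eta=\frac{J}{\lambda\,\mathbb EX}.$$
The DK policy is $w_i=q_i$.

## III. Resource Scheduling Based on WSR Maximization

The first lemma compares DPC with water-filling. We write $\ln^+=\max(\ln,0)$ and $1/0=\infty$.

**Lemma 1** *(Price of power).* Let $B=\{i:w_i>0\}$ be nonempty, and put $\gamma_i=\gamma_i(B)$. For every DPC maximizer $r$ there is $\mu>0$ such that
$$\ln^+(w_i\gamma_i/\mu)\le r_i\le\ln^+(w_ig_i/\mu),\quad i\in B,\tag{3}$$
$$\sum_{i\in B}\Big(\frac{w_i}\mu-\frac1{\gamma_i}\Big)^+\le P\le\sum_{i\in B}\Big(\frac{w_i}\mu-\frac1{g_i}\Big)^+,\tag{4}$$
$$\mu\ge\frac{\sum_{i\in S}w_ig_i}{|S|+P\|H_S\|^2},\quad \emptyset\ne S\subseteq B.\tag{5}$$

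By (3), the DK policy can empty queue $i$ only if $\mu/g_i\le q_ie^{-q_i}\le1/e$. Above this price, the queue cannot be emptied at any backlog.

The second lemma describes round $j$ of greedy ZF. Let $|S|=j-1$ and $v\notin S$, and write $S+v=S\cup\{v\}$. Suppose that the channels in $S+v$ are linearly independent. For $l\in S$, let $e_l$ be a unit vector in the span of $H_S$ that is orthogonal to all its columns except $h_l$. Define
$$y_l=\frac{P\gamma_l(S)}j,\quad z_{lv}=\frac{|e_l^*h_v|^2}{\gamma_v(S+v)},\quad W^\circ=\sum_{l\in S}w_l\ln(1+y_l),\quad T=\sum_{l\in S}\frac{w_ly_l}{1+y_l}.$$

**Lemma 2** *(One greedy round).* We have
$$\frac Tj\le W(S)-W^\circ\le\frac T{j-1}\quad(j\ge2),\tag{6}$$
$$0\le W^\circ+w_vr_v(S+v)-W(S+v)\le\sum_{l\in S}\frac{w_ly_l}{1+y_l}\,z_{lv}.\tag{7}$$

Both lemmas are proved in Appendix A.

## IV. Performance Analysis

### A. Key Assumptions

**Assumption 1** *(Finite systems).* Constants $P_0\ge1$ and $\rho\in(0,1]$ are fixed. The system has load $\rho$, power $P\le P_0$, and $D\ge F\ge4$.

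**Assumption 2** *(Large arrays and sparse bursts).* The deadline $D$ and the law of $X$ are fixed. As $N\to\infty$,
$$\lambda\to\infty,\qquad p\to0,\qquad G/\lambda\to b\in(0,\infty),\qquad \lambda D/N\to\beta\in[0,1).$$

Under Assumption 2, $\rho$ denotes the limiting load $\mathbb EX/b$. If $\beta>0$, the power tends to a positive constant. If $\beta=0$, backlogged users are few relative to the antennas, and array gain compensates for a vanishing power.

### B. Collapse at Every Load

**Theorem 1.** Under Assumption 1, put $\delta=c_0\rho/\ln(2/\rho)$, where $c_0>0$ is a sufficiently small constant depending only on $P_0$. There are $c,C>0$, depending only on $P_0$ and $\rho$, for which the following statements hold.

(a) Use DPC with $w_i=f(q_i)$, where $f$ is nondecreasing, $f(0)=0$, and
$$f(F/2)>\frac{68}{\delta}\,\sup_{q\ge0}f(q)e^{-q}.\tag{8}$$
The function $f$ may be chosen adaptively in each slot. Then
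$$\eta\le(D-1)p+CD^2e^{-cG}.$$

(b) Use greedy ZF with $w_i=q_i$, and let $F\ge2^{19}/\delta$. Then
$$\eta\le CD^2\big(p/F+e^{-cG}\big).$$

The proof is in Appendix B. The term $(D-1)p$ accounts for packets that are pushed out by a later packet of the same user.

Condition (8) holds for all large $F$ whenever $f$ is unbounded and $f(q)=O(e^q)$. This includes $q^\alpha$ for $\alpha>0$, and $\ln(1+q)$. Under DPC, therefore, no choice of reuse probabilities rescues a fixed finite library of such rules. For the DK policy, under either scheme, a packet size of order $\rho^{-1}\ln(2/\rho)$ suffices.

### C. The Exact Limit of the DK Policy

For a normalized price $\theta>0$, define
$$\psi_\theta(q)=\big(q-\ln^+(q/\theta)\big)^+,\qquad \Phi(\theta)=\sum_{k=0}^{D-1}\mathbb E\Big(\frac{\psi_\theta^k(X)}\theta-1\Big)^+,$$
where $\psi_\theta^k$ is the $k$-th iterate. The map $\psi_\theta$ gives the remainder of a packet after one slot. The value $\Phi(\theta)$ is the mean normalized energy spent on a packet.

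**Lemma 3** *(Uniqueness of the price).* The function $\Phi$ is continuous, and strictly decreasing where positive. The equation $\Phi(\theta)=b$ has a unique solution $\theta^*$. Suppose that a sequence $(\theta_s)_{s\le0}$ in a compact subset of $(0,\infty)$ satisfies
$$b=\sum_{k=0}^{D-1}\mathbb E\Big(\frac{\psi_{\theta_{s-1}}\circ\dots\circ\psi_{\theta_{s-k}}(X)}{\theta_s}-1\Big)^+\tag{9}$$
for all $s\le0$. Then $\theta_s=\theta^*$ for all $s$.

**Theorem 2.** Suppose that Assumption 2 holds with $\beta=0$, and use DPC with the DK policy. If
$$\rho>\rho_c:=\mathbb EX/\Phi(1/e),$$
then $\eta\to0$. If $X$ has no atoms, then at every load
$$\eta\to\eta_\infty:=\frac{\mathbb E\big[X\,\mathbf 1\{\psi_{\theta^*}^D(X)=0\}\big]}{\mathbb EX}.\tag{10}$$

**Corollary 1** *(Sharp threshold).* After taking the limit in Theorem 2, let $F\to\infty$ with $D\ge2F+1$. Then
$$\rho_c=\Big(\frac2e+o(1)\Big)\frac{\ln F}{\hat F},\qquad \hat F=\frac{\mathbb EX^2}{\mathbb EX}.$$
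If $X$ is uniform on $[F,2F]$ and $\rho=s\rho_c$ for a fixed $s\in(0,1)$, then
$$\liminf_{F\to\infty}\eta_\infty\ge(1-1/\zeta)^2,$$
where $\zeta>1$ solves $\zeta e^{1-\zeta}=s$.

The proofs are in Appendix C. The last bound is positive for every $s<1$, and it tends to one as $s\to0$.

### D. How Far the DK Policy Can Be Improved

Let the *size-based policy* give each backlogged user the weight $\exp(\bar Q_i/D)$, where $\bar Q_i$ is the original size of its oldest queued packet. Empty queues get weight zero. Original sizes are already part of the state in [1].

**Theorem 3.** Suppose that Assumption 2 holds.

(a) DPC with the size-based policy has $\eta\to1$ if
$$b>D\Big(\frac{\mathbb Ee^{X/D}}{1-\beta}-1\Big).$$

(b) If $\beta=0$ and $b<D(\mathbb Ee^{X/D}-1)$, then $\limsup\eta<1$ for every scheduler with rates in (1), even a noncausal one.

For $\beta=0$, the optimal load is therefore
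$$\rho_{\rm opt}=\frac{\mathbb EX}{D(\mathbb Ee^{X/D}-1)}.$$
It is at least $1/(e-1)$ when $D\ge2F$. In the setting of Corollary 1, $\rho_{\rm opt}/\rho_c=\Theta(F/\ln F)$.

The separation also holds at fixed power. Fix $P$ and $\rho\le\min\{1/9,1/(4P)\}$. Take a large integer $F$, put $D=2F$, and let $N\to\infty$ with $K/N\to\infty$. Then $\beta\le1/2$ and $b\ge9F>2F(2e-1)$. Under DPC, Theorem 3 gives $\eta\to1$ for the size-based policy, while Theorem 1 gives $\eta\to0$ for the DK policy.

**Theorem 4.** Suppose that Assumption 2 holds with $\beta=0$ and $X\equiv F$, and use greedy ZF. Put $R=\ln(1+b)$.

(a) The DK policy has $\eta\to0$ if
$$\sum_{0\le k<D:\ (k+1)R<F}(F-kR)>b.\tag{11}$$

(b) The size-based policy has $\eta\to1$ if $\rho<\rho_{\rm opt}$.

Theorems 3 and 4 are proved in Appendix D. They use the known principle that constant-rate transmission minimizes energy under a deadline [14].

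**Remark** *(Relation to [1]).* These results do not contradict the convergence theorem of [1], and the collapse bounds do not apply to its learned policies. We analyze the deterministic DK policy, without Gaussian smoothing. The simulations in [1] use at most five antennas and $p=0.3$, which is outside the sparse large-array regime.

## V. Performance Evaluation

Table I evaluates Theorems 2–4 for $\beta=0$, $X\equiv F$ and $D=2F$. The entries come from the formulas and are rounded conservatively.

**Table I: Loads that guarantee collapse or full delivery**

| $F$ | DK, DPC: $\eta\to0$ | DK, greedy ZF: $\eta\to0$ | Size-based, either scheme: $\eta\to1$ |
|---|---|---|---|
| 4 | $\rho\ge0.31$ | $\rho\ge0.67$ | $\rho\le0.77$ |
| 10 | $\rho\ge0.18$ | $\rho\ge0.50$ | $\rho\le0.77$ |
| 40 | $\rho\ge0.072$ | $\rho\ge0.24$ | $\rho\le0.77$ |

For example, at $F=10$ and $\theta=1/e$, the successive remainders are $10,\ 6.697,\ 3.796,\ 1.462,\ 0.082$. This gives $\Phi(1/e)\approx55.68$. At this price a packet is served for four slots and receives over 99% of its data. It then waits until it is dropped.

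## VI. Conclusions

With large arrays and long, sparse bursts, queue-length weights can lose almost all effective throughput at arbitrarily light load. For DPC with few backlogged users per antenna, we found their threshold and showed that size-based weights attain the optimal load. Size-based weights are thus a better fallback for hybrid scheduling in this regime. The exact threshold at fixed power, the exact threshold for greedy ZF, and the case of regularized ZF remain open.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For powers $x$, put
$$Z_s=I+\sum_{i:\,w_i>s}x_ih_ih_i^*,\qquad V(x)=\int_0^\infty\ln\det Z_s\,ds.$$
Every $r$ satisfying (1) has
$$\sum_iw_ir_i=\int_0^\infty\sum_{i:\,w_i>s}r_i\,ds\le V(x).$$
The region (1) is a polymatroid, so its vertex in the order of decreasing weights attains equality [15]. Hence the powers $x$ of a maximizer $r$ maximize $V$. Equality for small $s$ also gives $\sum_{i\in B}r_i=\ln\det Z_0$.

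The optimality conditions give $\sum_{i\in B}x_i=P$ and a multiplier $\mu>0$ with
$$\int_0^{w_i}h_i^*Z_s^{-1}h_i\,ds\le\mu,\quad\text{with equality if }x_i>0.\tag{12}$$
For $s<w_i$, the integrand equals $a/(1+x_ia)$, where
$$a=h_i^*(Z_s-x_ih_ih_i^*)^{-1}h_i\in[\gamma_i,g_i].$$
Therefore $(w_i/\mu-1/\gamma_i)^+\le x_i\le(w_i/\mu-1/g_i)^+$. This proves (4) and, by (2), the upper bound in (3). Applying (1) to $B\setminus\{i\}$ gives
$$r_i\ge\ln\det Z_0-\ln\det(Z_0-x_ih_ih_i^*)\ge\ln(1+x_i\gamma_i),$$
which proves the lower bound.

Put $A_s=I-Z_s^{-1}\succeq0$. Multiplying (12) by $x_i$ and summing gives $\mu P=\int_0^\infty\operatorname{tr}A_s\,ds$. Also by (12),
$$w_ig_i-\mu\le\int_0^\infty h_i^*A_sh_i\,ds.$$
The sum of the right side over $i\in S$ is at most $\|H_S\|^2\mu P$. This is (5). ∎

**Proof of Lemma 2.** Put $t_l=y_l/(1+y_l)\le1$. Then
$$W(S)-W^\circ=\sum_lw_l\ln\big(1+t_l/(j-1)\big),$$
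and $a/(1+a)\le\ln(1+a)\le a$ gives (6).

Projecting $h_l$ and $h_v$ orthogonally to the other channels of $S$ gives $\gamma_l(S+v)=\gamma_l(S)/(1+z_{lv})$. Hence
$$\ln(1+y_l)-r_l(S+v)=\ln\Big(1+\frac{y_lz_{lv}}{1+y_l+z_{lv}}\Big)\in[0,t_lz_{lv}].$$
Summing with the weights $w_l$ gives (7). ∎

## Appendix B: Proof of Theorem 1

We use a standard Gaussian bound. Let an $N\times u$ matrix, $u\le N$, have independent $\mathcal{CN}(0,1)$ entries. Then
$$\text{all its singular values lie within }\sqrt{2u}+s\text{ of }\sqrt N\tag{13}$$
with probability at least $1-2e^{-s^2/2}$. This follows from the real bound [16, Corollary 5.35], applied to the $N\times2u$ matrix of rescaled real and imaginary parts.

### 1) Reduction to emptied queues

Call a packet *followed* if its user has another arrival in the next $D-1$ slots. This has probability at most $(D-1)p$, independently of its size. Delivering an unfollowed packet empties its queue. If $n_t$ queues are emptied in slot $t$, it follows that
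$$\eta\le(D-1)p+\frac2\lambda\sup_{t\ge D}\mathbb En_t.\tag{14}$$

### 2) Many long queues are present under every policy

Put $\varepsilon=32\delta/\rho=32c_0/\ln(2/\rho)$. For small $c_0$ and all $\rho\le1$,
$$\varepsilon\le1/(2P_0),\qquad\varepsilon\ln(1+1/\delta)\le1/4.$$
We may assume $\delta G\ge256$ and $(D-1)p<1$, since otherwise the theorem is trivial for large $C$. Let $k=\lceil\varepsilon F\rceil\le D-1$ and $M=\lceil\delta G\rceil$. Then $2M\le\varepsilon\rho G/8\le\min\{N,G\}$.

Fix $t\ge D$, and call slots $t-k+1,\dots,t$ the window. Let $\mathcal E_t$ be the event that the following hold.

1. At least $2M$ users have an arrival in the window. Let $U$ be the $2M$ such users with the smallest indices.
2. $N/2\le g_i\le2N$ for all $i\in\mathcal U_t$ and all slots of the window.
3. $\|H_U\|^2\le16N$ in slot $t$.

The number of users in item 1 is binomial. Since $pk\le1$, its mean is at least $\lambda k/2\ge\varepsilon\rho G/4$. Item 2 concerns at most $\lambda Dk\le DG$ user-slot pairs in expectation. Chernoff's bound, (13) and $N\ge G/P_0$ give $\Pr(\mathcal E_t^c)\le CDe^{-cG}$.

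The count $n_t$ is at most the number of arrivals in the last $D$ slots, whose second moment is at most $(\lambda D+1)^2$. Also $\lambda D\ge\rho G/2\ge1$. By Cauchy–Schwarz, after changing $c$ and $C$, the event $\mathcal E_t^c$ contributes at most $CD^2e^{-cG}$ to (14).

Now assume $\mathcal E_t$. By (2) and concavity, the total service to $U$ in the first $k-1$ slots of the window is at most
$$(k-1)\,2M\ln(1+G/M)\le2M\varepsilon F\ln(1+1/\delta)\le MF/2.$$
So at least $M$ users of $U$ have received at most $F/2$. Each of them had a packet of size at least $F$ arrive in the window, and that packet has not expired. Hence there is a set $\mathcal P\subseteq U$ of $M$ users with $q_i\ge F/2$ in slot $t$.

### 3) Part (a)

On $\mathcal E_t$, inequality (5) with $S=\mathcal P$ gives
$$\mu\ge\frac{Mf(F/2)N/2}{M+16G}\ge\frac{\delta Nf(F/2)}{34}.$$
A user of weight zero has $x_i=0$ and receives no service. If any other queue is emptied, (3) gives $\mu\le2Nf(q_i)e^{-q_i}$. This contradicts (8), so $n_t=0$. Now (14) proves (a).

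### 4) Part (b)

Work on $\mathcal E_t$. Almost surely, any $N$ or fewer channels are linearly independent. Larger sets have $W=0$ and are never selected.

Put $j_0=\lfloor M/128\rfloor\ge\delta G/256$ and $\ell_j=\ln(1+2G/j)$. Every rate in a set of $j$ backlogged users is at most $\ell_j$. Let $W_j$ be the WSR after $j$ rounds. By Lemma 2, a user $i$ added in round $j$ satisfies
$$w_i\ell_j\ge T/j.\tag{15}$$
Concavity of the logarithm and $a/(1+a)\le1-e^{-a}\le a$ give
$$W^\circ\ge(1-1/j)W_{j-1},\qquad W^\circ/(1+\ell_j)\le T\le W^\circ.\tag{16}$$

*Early rounds.* Let $j\le j_0$, let $S$ be the current set, and let $\Pi$ project onto its channel span. Then
$$\sum_{v\in\mathcal P}\|\Pi h_v\|^2\le16N(j-1)\le MN/8.$$
Thus at least $M/2$ users $v\in\mathcal P$ have $\|\Pi h_v\|^2\le N/4$. They lie outside $S$ and have $\gamma_v(S+v)\ge N/4$, so $r_v(S+v)\ge\ell_j/8$.

For each $l\in S$ we have $\sum_{v\in\mathcal P}|e_l^*h_v|^2\le16N$. The average of $z_{lv}$ over these users is therefore at most $128/M\le1/j_0$. Averaging (7) gives
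$$\max_vW(S+v)\ge W^\circ-T/j_0+F\ell_j/16.\tag{17}$$

If user $i$ is added in this round, then (7), (15) and (17) give $w_i\ell_j\ge F\ell_j/16-w_i\ell_j$. That is,
$$w_i\ge F/32.\tag{18}$$
Since $\ell_j\ge1$, (16) and (17) also give $W_j\ge(1-1/j)^2W_{j-1}+F/16$. Multiply by $j^2$ and sum. If $j_0$ users are added, this yields $W_{j_0}\ge Fj_0/48$.

*Late rounds.* Suppose that a user added in round $j>j_0$ is emptied. Its weight is then at most $\ell_j$. By (15) and (16),
$$j\ell_j^2(1+\ell_j)\ge W_{j_0}/2\ge\frac{F\delta G}{96\cdot256}>12G.$$
But $j=2G/(e^{\ell_j}-1)$ and $\ell^2(1+\ell)\le6(e^\ell-1)$, so the left side is at most $12G$. Hence no such user is emptied.

*Early termination.* Let $m$ be the size of the final set $S$, and suppose that some queue is emptied. By (18), $\ell_m\ge F/32$, so $m\le64G/F<j_0$. Round $m+1$ added no user. For that round, (6) and (17) give
$$2T/m\ge F\ell_{m+1}/16\ge F\ell_m/32\ge F^2/1024.$$
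Let $Y$ count the followed packets that arrived in the last $D$ slots. Then $T\le\sum_{l\in S}q_l\le2F(m+Y)$. Since $F\ge8192$, we obtain $n_t\le m\le8192\,Y/F$.

Finally, $\mathbb EY\le\lambda D^2p$ and $(D-1)p\le D^2p/F$. Substitution into (14) proves (b). ∎

## Appendix C: Proofs of Lemma 3, Theorem 2 and Corollary 1

**Proof of Lemma 3.** Fix a size $x>\theta$, and write $q_k=\psi_\theta^k(x)$. Let $n\le D-1$ be the last index with $q_n>\theta$. If $\theta<q\le1$, then $\psi_\theta(q)<\theta$. Hence $q_k>1$ for $k<n$.

Put $u_k=\theta\,\partial q_k/\partial\theta$ for $k\le n$. Then $u_0=0$ and $u_{k+1}=(1-1/q_k)u_k+1$. So $u_k\ge0$ for $k\le n$, and $q_k-u_k=q_k(u_{k+1}-u_k)$ for $k<n$. For $n\ge1$, summation by parts gives
$$\sum_{k=0}^n(q_k-u_k)=\sum_{k=1}^{n-1}u_k(q_{k-1}-q_k)+u_n(q_{n-1}-1)+q_n>0.$$
For $n=0$ the sum is $x>0$.

The function $\sum_{k<D}(q_k/\theta-1)^+$ is locally Lipschitz in $\theta$. Almost everywhere on $(0,x)$, its derivative is $-\theta^{-2}$ times the sum above. It therefore decreases strictly on $(0,x)$, and it vanishes for $\theta\ge x$. Taking expectations gives the stated properties of $\Phi$. Since $\Phi(0+)=\infty$ and $\Phi(2F)=0$, the solution $\theta^*$ exists and is unique.

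For the last claim we use two monotonicity facts. First, $\psi_\theta(q)$ is nondecreasing in $\theta$. Second, $q\mapsto\max\{a,\psi_a(q)\}$ is nondecreasing. Indeed, it equals $a$ on $[0,a]$, and on $[a,\infty)$ it is convex with its minimum at $a$.

Let $a=\inf_s\theta_s$. By these facts and induction on $k$,
$$\max\{a,\psi_{\theta_{s-1}}\circ\dots\circ\psi_{\theta_{s-k}}(x)\}\ge\max\{a,\psi_a^k(x)\}.$$
Evaluate (9) along indices with $\theta_s\to a$. This gives $b\ge\Phi(a)$, so $a\ge\theta^*$. With $a=\sup_s\theta_s$ the inequalities reverse, and $a\le\theta^*$. ∎

**Regular slots.** Call a packet *isolated* if its user has no other arrival within $D-1$ slots before or after it. Under Assumption 2, call a slot $t\ge D$ *regular* if the following hold with tolerance $\tau$.

1. For every $x$, the number of new packets of size at most $x$ is within $\tau\lambda$ of $\lambda\Pr(X\le x)$. At most $\tau\lambda$ new packets are not isolated.
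2. For every $i\in\mathcal U_t$, $|g_i/N-1|\le\tau$ and $|\gamma_i(\mathcal U_t)/N-(1-\beta)|\le\tau$.
3. If $\beta=0$, then $\|H_{\mathcal U_t}^*H_{\mathcal U_t}/N-I\|\le\tau$.

Item 1 holds with probability tending to one by the law of large numbers, the Glivenko–Cantelli theorem and Markov's inequality. Likewise $|\mathcal U_t|/N\to\beta$ in probability. Given the arrivals, $\gamma_i(\mathcal U_t)$ is the squared norm of a standard complex Gaussian vector of dimension $N-|\mathcal U_t|+1$. Items 2 and 3 now follow from (13) and a union bound.

We can therefore let $\tau\to0$ and $L_N\to\infty$ so slowly that slots $t-L_N,\dots,t+L_N$ are all regular with probability $1-o(1)$, uniformly in large $t$. By Cauchy–Schwarz, packets that arrive when this fails contribute $o(1)$ to $\eta$. So do packets that are not isolated. From now on we consider only such regular stretches, and all $o(1)$ terms are uniform on them.

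**Proof of Theorem 2.** Let $\theta_t=\mu/N$ in slot $t$. There are $O(\lambda)$ backlogged users, each with backlog at most $2FD$. At least $(1-o(1))\lambda$ of them have backlog at least $F$. By (4), $\theta_t$ lies in a fixed compact subset of $(0,\infty)$, and
$$b=\frac1\lambda\sum_i(q_i/\theta_t-1)^++o(1).$$
By (3), an isolated packet with remainder $q$ receives the rate $\ln^+(q/\theta_t)+o(1)$. The map $\psi_\theta(q)$ is jointly Lipschitz on the relevant compact set. Grouping packets by age and using item 1 shows that (9) holds up to $o(1)$.

We claim that $\theta_{t+k}=\theta^*+o(1)$ for $0\le k<D$. Otherwise, choose violating realizations with $N\to\infty$, and shift the violating slot to time zero. A diagonal subsequence of the price sequences converges to a solution of (9) with $\theta_0\ne\theta^*$. This contradicts Lemma 3.

An isolated packet of size $x$ thus has remainder $q_k+o(1)$ after $k$ slots, where $q_k=\psi_{\theta^*}^k(x)$. For large $N$, it is lost if $q_D>0$. It is delivered if $0<q_k<\ln(q_k/\theta^*)$ for some $k<D$.

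Any other size satisfies $q_k=\ln(q_k/\theta^*)>0$ for some $k<D$. There are finitely many such sizes, since this equation has at most two roots and positive values have finitely many preimages under $\psi_{\theta^*}$. Dominated convergence gives (10) when $X$ has no atoms.

If $\rho>\rho_c$, then $\theta^*>1/e$. In that case $q>\ln(q/\theta^*)$ for all $q>0$. Hence $q_D>0$ for every size, and $\eta\to0$ for every law of $X$. ∎

**Proof of Corollary 1.** Fix $\theta\le1/e$ and $x\in[F,2F]$, and put $q_k=\psi_\theta^k(x)$. Every step with $q_k>\theta$, except possibly the last, removes at least one unit. All these steps therefore occur before the deadline.

While $q_k>F/\ln F$, we have $q_k^2-q_{k+1}^2=(2+o(1))q_k\ln F$. The later steps with $q_k>\theta$ contribute $O(F^2/\ln^2F)$ to the sum of the $q_k$. Telescoping gives
$$\Phi(\theta)=(1+o(1))\frac{\mathbb EX^2}{2\theta\ln F}.$$
This proves the formula for $\rho_c$. By monotonicity of $\Phi$, it also shows that $\theta^*\to s/e$ when $\rho=s\rho_c$.

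Let $z>1$ solve $ze^{-z}=\theta^*$, so that $z\to\zeta$. The map $\psi_{\theta^*}$ vanishes on $[1,z]$, and it is an increasing bijection from $[z,\infty)$ onto $[0,\infty)$. Let $\chi$ be the inverse of this bijection, and put $a_j=\chi^j(0)$. Then $a_1=z$, and $\chi^j$ maps $[0,z]$ onto $[a_j,a_{j+1}]$.

Since $\chi'(y)=(1-1/\chi(y))^{-1}$, the derivative of $\chi^j$ is nonincreasing. The chain rule gives a telescoping ratio:
$$\frac{(\chi^j)'(z)}{(\chi^j)'(0)}=\frac{1-1/a_1}{1-1/a_{j+1}}\ge1-\frac1z.$$
So $\chi^j([1,z])$ occupies at least a fraction $(1-1/z)^2$ of $[a_j,a_{j+1}]$. Sizes $x\le2F$ in this set reach zero in $j+1\le D$ steps.

The intervals $[a_j,a_{j+1}]$ that meet $[F,2F]$ have length $O(\ln F)$. Hence (10) gives $\eta_\infty\ge(1-1/z)^2-o(1)$. ∎

## Appendix D: Proofs of Theorems 3 and 4

We again work on regular stretches.

**Proof of Theorem 3.** (a) Put $\gamma=(1-\beta-\tau)N$, and suppose that $\mu>\gamma$ in some slot. Bound the right side of (4) by a sum over all packets that arrived in the last $D$ slots. This gives
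$$G\le\sum_{\text{packets}}\Big(\frac{e^{X/D}}{1-\beta-\tau}-\frac1{1+\tau}\Big)=\lambda D\Big(\frac{\mathbb Ee^{X/D}}{1-\beta}-1+o(1)\Big),$$
which contradicts the hypothesis. Thus $\mu\le\gamma$, and (3) gives $r_i\ge\ln w_i=\bar Q_i/D$. Every isolated packet is delivered within $D$ slots.

(b) Consider an isolated packet of size $X$ that is delivered. By (2) and Jensen's inequality, the sum of $Nx_i$ over its $D$ slots is at least $D(e^{X/D}-1)/(1+\tau)$. Different isolated packets use disjoint user-slot pairs, and $\sum_iNx_i\le G$ in each slot.

If $\eta\to1$ along a subsequence, averaging over time gives $b\ge D(\mathbb Ee^{X/D}-1)$. This contradicts the hypothesis. ∎

**Proof of Theorem 4.** Put $\Lambda_j=\ln(1+G/j)$ and $w(S)=\sum_{l\in S}w_l$. All weights are bounded. Since $j=O(\lambda)$, the numbers $\Lambda_j$ are bounded away from zero.

By item 3 of regularity, all ZF gains within $\mathcal U_t$ are $(1+o(1))N$, and the vector $(H_S^*H_S)^{-1}H_S^*h_v$ has norm $o(1)$. Its $l$-th entry has modulus $|e_l^*h_v|/\sqrt{\gamma_l(S)}$, so $\sum_lz_{lv}=o(1)$. Lemma 2 now gives
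$$W(S+v)=W^\circ+w_v\Lambda_j+o(1),\qquad T=(1+o(1))(1-e^{-\Lambda_j})\,w(S).\tag{19}$$
Thus each round chooses the largest remaining weight, up to $o(1)$. If selection stops at $m$ users and omits a backlogged user $v$, then (6) gives
$$w_v\Lambda_{m+1}\le(1-e^{-\Lambda_{m+1}})\,w(S)/m+o(1).\tag{20}$$

(b) All positive weights are equal, and $\Lambda>1-e^{-\Lambda}$ for $\Lambda>0$. So (20) is impossible, and all backlogged users are selected. Each gets a rate of at least $\ln(1+b/D)-o(1)$. This exceeds $F/D$ when $\rho<\rho_{\rm opt}$.

(a) Suppose that a user with a new packet is omitted. Then $w_v\ge F$ and $w(S)/m\le FD$. By (20), $\Lambda_{m+1}$ is bounded, so $m$ is of order $\lambda$. Only $o(\lambda)$ queued packets are not isolated, so $w(S)/m\le F+o(1)$. Then (20) is again impossible.

Hence at least $(1-o(1))\lambda$ users are selected in each slot, and all rates are at most $R+o(1)$. An isolated packet of age $k$ therefore has remainder at least $F-kR-o(1)$.

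Suppose that a user $i$, added to $S$ in round $j$, is emptied. Then $w_i\le\min\{R,\Lambda_j\}+o(1)$. All isolated packets whose ages appear in (11) were selected before $i$. So $w(S)/\lambda$ is at least the left side of (11) minus $o(1)$.

On the other hand, (6) and (19) give $w_i\Lambda_j+o(1)\ge T/j$. Since $j=G/(e^{\Lambda_j}-1)$,
$$w(S)\le(1+o(1))\frac{G\,\Lambda_j^2}{2\cosh\Lambda_j-2}\le(1+o(1))\,G.$$
This contradicts (11). No queue is emptied, so no isolated packet is delivered. ∎
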